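# ITERATIVE DYNAMIC PROGRAMMING – SHARP BOUNDS ON THE NUMBER OF RUNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Dynamic Programming (IDP) was proposed by Silaghi and Berinde for finding, among $N$ observations, the segment that matches a Hidden Markov Model with the least average cost. It repeats a Dynamic Programming (DP) run with a changing garbage cost $\varepsilon$, and its authors bounded the number of runs by about $N$. We determine the worst case. If the cost of a frame takes at most $d\ge2$ values, the worst-case number of runs is $\Theta(\min\{N,\ d\log N/\log d\})$. For fixed $d=r+1$ it is $\alpha_r\log_2N+O_r(1)$, where $\alpha_1=1$, $\alpha_2\approx1.294$, $\alpha_3\approx1.549,\dots$ obey an explicit recursion. We then consider all methods, randomized ones included, that compute the exact optimum and see the observations only through such DP runs. In the worst case each of them needs the same order of runs as IDP. When $d$ and $\log N/\log d$ both tend to infinity, each needs at least $1-o(1)$ times as many. All our examples use models with three states.

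## 1 Introduction

Dynamic Programming [1], in the form given by Viterbi [8], finds the cheapest path through a Hidden Markov Model (HMM) when the costs of the frames are added. In keyword spotting the two ends of the matched segment are free, and the sum is divided by the length of the segment. Silaghi and Berinde [7] handle this score by iteration. Every frame outside the segment is charged a cost $\varepsilon$, one DP run is made, and the average cost of the match found becomes the next $\varepsilon$. They prove that the matches get shorter until the optimum is reached, so that roughly $N$ runs suffice. The later account [6] keeps this worst-case estimate, although very few runs were needed in experiments.

As an illustration, suppose that there are three matches, with lengths 14, 9, 4 and total costs 7, 3, 1. For $\varepsilon=1$ the DP selects the first one, whose average is $1/2$. For $\varepsilon=1/2$ it selects the second, and only for $\varepsilon=1/3$ does it select the optimal one. We ask how long such a descent can be, and whether a better rule for choosing $\varepsilon$ can avoid it. The answers depend on the following quantity.

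**Definition 1 (Rank)** *The rank of a finite set $\mathcal C$ of real costs is the dimension, over the rationals, of the space spanned by the differences of its elements.*

A set of $d$ costs has rank at most $d-1$. Equality holds for almost all sets, and also, for instance, for the costs $-\log(1/p)$ where $p$ ranges over $d$ primes.

IDP is an instance of the method of Dinkelbach [3], also called the discrete Newton method. Radzik [4, 5] showed that on integer data its number of steps is logarithmic in the magnitude of the data. For real costs and feasible vectors in $\{0,1\}^m$ it takes $O(m^2\log m)$ steps [10], and a look-ahead variant takes $O(m\log m)$ [2]. For an HMM trellis these last two bounds exceed $N$. Recently Wang, Chen and Xia [9] considered arbitrary decreasing concave functions whose slopes have magnitudes in a fixed positive interval. They proved that the error $\exp(-n\log n+O(n))$ of $n$ Newton steps is minimax among deterministic methods. Their result concerns approximation, and their functions need not come from a given finite set of costs.

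We prove the following.

* For fixed $r$ and at most $r+1$ distinct frame costs, the worst case of IDP is $\alpha_r\log_2N+O_r(1)$ runs, where $\alpha_r\sim r/\log_2r$ (Theorems 4 and 7). The upper bound also holds for every fixed cost set of rank $r$, with an additive term depending on the set. The coefficient $\alpha_r$ cannot be lowered even for one suitable fixed model with positive emission probabilities (Theorem 8).
* Take *any* set of costs in $[1,\infty)$ of rank $r$. Every exact method that reaches the observations only by choosing $\varepsilon$ and running DP needs $(1-o(1))\,r\log N/\log r$ runs in the worst case, as $r$ and $\log N/\log r$ tend to infinity (Theorem 11). The method may be randomized and may know the costs. These examples use some zero emission probabilities.
* With at most $d$ distinct costs, not announced in advance, both IDP and the best such method need $\Theta(\min\{N,\ d\log N/\log d\})$ runs (Theorem 13). In particular, the linear bound of [7] has the right order when the costs are unrestricted.

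## 2 Notations

Logarithms are in base 2 and arithmetic is exact. An *instance* consists of a model $M$ with states $q_1,\dots,q_L$ and of observations $X=x_1,\dots,x_N$. A *match* $\pi$ is a segment $x_b,\dots,x_e$ together with a path $q^b=q_1,\dots,q^e=q_L$ of positive probability. We assume that a match exists. As in [7], frame $i$ of the match costs

$$-\log P(q^i|x_i)-\log P(q^{i+1}|q^i),$$

where the second term is zero for $i=e$. We write $g(\pi)=e-b+1$ for the length of the match and $w(\pi)$ for its *score*, the average of its frame costs. The least score is $w^*$. The instance is *over* $\mathcal C$ if all frame costs of all its matches belong to $\mathcal C$.

When each frame outside the match costs $\varepsilon$, the total cost is $N\varepsilon-\Gamma_\varepsilon(\pi)$, where

$$\Gamma_\varepsilon(\pi)=g(\pi)\,(\varepsilon-w(\pi))$$

is the *gain* of $\pi$. A *run* $DP(\varepsilon)$ returns a match of maximal gain (its ends and its states) and its score. Ties are broken by an order on ends and state sequences that is fixed in advance. The algorithm IDP is:

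1. $\pi:=DP(\mathit{InitialValue})$.
2. $\pi':=\pi$ and $\pi:=DP(w(\pi'))$.
3. If $\pi\ne\pi'$, go to step 2. Otherwise report $\pi$ and $w(\pi)$.

For $r\ge1$ and $U\ge1$, we say that $\mathcal C$ has *type* $(r,U)$ if its elements can be written as

$$\theta=\theta_0+\langle\xi,v(\theta)\rangle,\qquad v(\theta)\in\mathbb Z^r,\tag{1}$$

with fixed $\theta_0\in\mathbb R$ and $\xi\in\mathbb R^r$, and with the points $v(\theta)$ at Euclidean distance at most $U$ from each other. A set of at most $r+1$ costs has type $(r,\sqrt2)$: use the origin and the unit vectors. A set of rank $r$ has type $(r,U)$ for some $U$, since its differences generate a free abelian group of rank $r$.

Our examples use a model $M_3$ with three states. Its transitions are $q_1\to q_2$ with probability 1, and $q_2\to q_2$ and $q_2\to q_3$ with probability $1/2$ each. An observation is a pair $x=(J,\theta)$ with a *label* $J\subseteq\{1,2,3\}$ and a cost $\theta\ge1$. For $i\in J$, the probability $P(q_i|x)$ is $2^{1-\theta}$ if $i=2$ and $2^{-\theta}$ otherwise, so that the frame costs $\theta$. For $i\notin J$ it is zero. The remaining posterior mass belongs to states outside the model. An observation with an empty label is a *blank*.

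Any word of at least three costs becomes a *block* when its letters are labelled $\{1\},\{2\},\dots,\{2\},\{3\}$. If $X$ is a concatenation of blocks and blanks, its matches are exactly the blocks.

Finally, for $a,b>0$ let

$$E(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$

This function is strictly increasing in each variable, and as a function of $b$ it takes every positive value. We can therefore define

$$\alpha_0=\tfrac12,\qquad E(\alpha_{k-1},\beta_k)=1,\qquad \alpha_k=\alpha_{k-1}+\beta_k\quad(k\ge1).\tag{2}$$

## 3 The Number of Runs

**Proposition 1** *We have $\alpha_1=1$, $\ \frac12=\beta_1>\beta_2>\cdots$, and $\alpha_r\sim r/\log r$. Moreover, for every $\rho>1$,*

$$\alpha_k\log\rho-\beta_k\log(\rho-1)\ge1,\tag{3}$$

*with equality for $\rho=\alpha_k/\alpha_{k-1}$.*

**Proof.** The first two claims follow from $E(\frac12,\frac12)=1$ and the monotonicity of $E$. Differentiation shows that the left side of (3) is least at $\rho=\alpha_k/\alpha_{k-1}$, where it equals $E(\alpha_{k-1},\beta_k)=1$.

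If $\beta_k$ had a positive limit, then $\alpha_k$ would tend to infinity. This contradicts (2), because $E(a,b)\ge b\log(1+a/b)$. Hence $\beta_k\to0$, and

$$\alpha_k\log\alpha_k-\alpha_{k-1}\log\alpha_{k-1}=1+\beta_k\log\beta_k\to1 .$$

Thus $\alpha_r\log\alpha_r\sim r$, which gives $\alpha_r\sim r/\log r$. □

Consider one execution of IDP. As shown in [7], a run with $\varepsilon>w^*$ returns a score below $\varepsilon$, since the maximal gain is positive. A run with $\varepsilon=w^*$ returns an optimal match. So if run $t$ is the first to return an optimal match, there are at most $t+2$ runs. The bounds below are trivial for $t\le2$, and we assume $n=t-2\ge1$.

We number the matches *backwards*. For $0\le j\le n+1$, match $j$ is the one returned by run $t-j$, and it has length $g_j$ and score $w_j$. Put

$$\delta_j=w_j-w_{j-1}>0,\qquad \rho_j=g_j/g_{j-1}.$$

The next inequality is Radzik's [5], in our notation.

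**Lemma 2** *For $1\le j\le n$,*

$$\delta_j\le(\rho_j-1)\,\delta_{j+1}.\tag{4}$$

*In particular $g_0<\dots<g_n$, and the number of runs is at most $n+4\le N+3$.*

**Proof.** For $\varepsilon=w_{j+1}$, match $j$ has at least the gain of match $j-1$. This reads $g_j\delta_{j+1}\ge g_{j-1}(\delta_{j+1}+\delta_j)$. □

Now let the instance be over a set of type $(r,U)$. Let $p_j$ be the average of the vectors $v(\theta)$ over the frames of match $j$. Then

$$w_j=\theta_0+\langle\xi,p_j\rangle,\qquad g_jp_j\in\mathbb Z^r,\qquad |p_i-p_j|\le U .$$

*Phase* $k$ is the set of indices $j\le n$ for which the affine hull of $p_0,\dots,p_j$ has dimension $k$. It is an interval, with first index $f_k$ and last index $l_k$. The nonempty phases are numbered $0,\dots,s$, with $1\le s\le r$. Phase 0 is $\{0\}$, because $w_1\ne w_0$. For $1\le j\le n$ put

$$\tau_j=\begin{cases}\rho_j&\text{if $j$ is the last index of its phase,}\\ \rho_j-1&\text{otherwise.}\end{cases}$$

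A long execution needs many ratios $\rho_j$ close to 1. The next lemma says that this forces the points $p_j$ to span a thin simplex, and that integrality limits how thin it can be.

**Lemma 3** *For $1\le k\le s$,*

$$\prod_{j=1}^{l_k}\frac1{\tau_j}\le(2U)^k\,g_{f_0}g_{f_1}\cdots g_{f_k}.$$

**Proof.** Let $A_k$ be the affine hull of $p_0,\dots,p_{l_k}$. Let $h_k$ be the distance from $p_{f_k}$ to $A_{k-1}$, and let $D_k=h_1\cdots h_k$. Then $D_k$ is the volume of the parallelepiped spanned by $p_{f_1}-p_0,\dots,p_{f_k}-p_0$.

Project this parallelepiped onto $k$ coordinates on which it stays nondegenerate. The volume does not increase. It becomes the absolute determinant of the matrix with rows $(1,p'_{f_i})$, $0\le i\le k$, where the prime denotes the projection. Multiplying row $i$ by $g_{f_i}$ gives a nonsingular integer matrix. Hence

$$D_k\ge\frac1{g_{f_0}\cdots g_{f_k}}.\tag{5}$$

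Let $\gamma_k$ be the length of the orthogonal projection of $\xi$ on the direction space of $A_k$, so that $\gamma_0=0$. Since $p_{l_k}$ and $p_{l_k-1}$ lie in $A_k$,

$$0<\delta_{l_k}\le U\gamma_k.\tag{6}$$

Write $p_{f_k}-p_{f_k-1}=h_k\nu+y$, with $\nu$ a unit vector orthogonal to $A_{k-1}$ and $y$ parallel to $A_{k-1}$. Both $h_k$ and $|y|$ are at most $U$. Taking the scalar product with $\xi$ gives $h_k|\langle\xi,\nu\rangle|\le\delta_{f_k}+U\gamma_{k-1}$. Also $\gamma_k\le\gamma_{k-1}+|\langle\xi,\nu\rangle|$. Therefore

$$\gamma_kh_k\le\delta_{f_k}+2U\gamma_{k-1}.\tag{7}$$

Put $P_k=\prod_{1\le j<l_k}\tau_j$. We prove by induction that

$$\gamma_kD_k\le(2U)^{k-1}P_k\,\delta_{l_k}\qquad\text{and}\qquad D_k\le(2U)^kP_k.\tag{8}$$

By (6), the second inequality follows from the first. Applying (4) inside phase $k$ gives

$$\delta_{f_k}\le\delta_{l_k}\prod_{f_k\le j<l_k}\tau_j.\tag{9}$$

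For $k=1$, the first inequality of (8) follows from (7) and (9). For $k\ge2$, (7) and the induction hypothesis give

$$\gamma_kD_k\le\delta_{f_k}D_{k-1}+2U\gamma_{k-1}D_{k-1}\le(2U)^{k-1}P_{k-1}\,(\delta_{f_k}+\delta_{l_{k-1}}).$$

Since $f_k=l_{k-1}+1$, inequality (4) bounds the last bracket by $\tau_{l_{k-1}}\delta_{f_k}$. Then (9) completes the induction.

The lemma follows from (5), (8) and $\tau_{l_k}>1$. □

**Theorem 4** *On any instance over a set of type $(r,U)$, and from any initial value, IDP makes at most*

$$\alpha_r\log(2UN)+2r+4$$

*runs.*

**Proof.** Put $u=\log(2U)$, $\ y_k=\log g_{l_k}$, and

$$Z_k=-\log\rho_{f_k}-\sum_{j=f_k}^{l_k}\log\tau_j\qquad(1\le k\le s).$$

We have $\log g_{f_0}=y_0$ and $\log g_{f_k}=y_{k-1}+\log\rho_{f_k}$. Lemma 3 therefore says that

$$\sum_{i=1}^k(Z_i-y_{i-1}-u)\le y_0\qquad(1\le k\le s).$$

Multiply the $k$-th inequality by $\beta_k-\beta_{k+1}$ if $k<s$, and by $\beta_s$ if $k=s$. These factors are positive, and adding gives

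$$\sum_{k=1}^s\beta_kZ_k\le\beta_1y_0+\sum_{k=1}^s\beta_k(y_{k-1}+u).\tag{10}$$

The quantity $\alpha_k(y_k-y_{k-1})+\beta_kZ_k$ is a sum over the indices $j$ of phase $k$. Index $j$ contributes $\alpha_k\log\rho_j-\beta_k\log\tau_j$, with an extra term $-\beta_k\log\rho_j$ if $j=f_k$. By (3), an index other than $f_k$ and $l_k$ contributes at least 1. Since $\tau_j\le\rho_j$, each of the remaining indices contributes at least $(\alpha_k-2\beta_k)\log\rho_j\ge0$.

Summing over the phases, and using (10) and $\alpha_k-\beta_k=\alpha_{k-1}$, we get

$$n-2s\le\sum_{k=1}^s(\alpha_ky_k-\alpha_{k-1}y_{k-1})+\beta_1y_0+u\sum_{k=1}^s\beta_k=\alpha_sy_s+(\alpha_s-\tfrac12)u .$$

The terms in $y_0$ cancel because $\beta_1=\alpha_0$. Since $y_s\le\log N$ and $s\le r$, the theorem follows from Lemma 2. □

## 4 Instances with Many Runs

Words of costs numbered $0,\dots,n$, with lengths $g_j$ and averages $w_0<\dots<w_n$, form a *chain* if

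$$\delta_j<(\rho_j-1)\,\delta_{j+1}\qquad(1\le j<n).\tag{11}$$

This property is preserved when all lengths are multiplied by the same number, and when all averages undergo the same increasing affine map.

**Lemma 5** *Among the blocks of a chain, block $j$ is the only one of maximal gain for $\varepsilon=w_{j+1}$, $0\le j<n$. For $\varepsilon\ge w_n$, only blocks $n-1$ and $n$ can have maximal gain.*

**Proof.** Let $1\le i<n$. The gain of block $i$ minus that of block $i-1$ increases with $\varepsilon$, because (11) implies $g_i>g_{i-1}$. By (11) again, this difference is positive at $\varepsilon=w_{i+1}$. So for $\varepsilon\ge w_{j+1}$ the gains of blocks $0,\dots,j$ are positive and strictly increasing. For $\varepsilon=w_{j+1}$ the later blocks have gain at most 0. □

Suppose that IDP makes a run with $\varepsilon\ge w_n$, and that no match outside the chain is selected while $\varepsilon>w_0$. Then it visits blocks $n-1,\dots,0$ and makes at least $n$ runs.

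**Lemma 6** *Fix $r\ge1$. For every large $N$ there are integers $0=t_0<t_1<\dots<t_r$ and a chain of $n+1$ words over them, such that every word has length at least 7, the total length is at most $N-3$, and*

$$n\ge\alpha_r\log N-O_r(1).$$

*Moreover, $t_{r-1}/t_r\to0$ as $N\to\infty$.*

**Proof.** All implied constants depend only on $r$. We first choose numbers $g_j,w_j$ satisfying (11), in $r$ stages governed by a large integer $m$. Afterwards we realize them by words.

*Stage 1.* For $0\le j\le m$ put

$$g_j=(2^{j+1}-1)(m+2-j),\qquad w_j=\frac2{m+2-j},$$

and put $\delta_{m+1}=1$. For $1\le j\le m$ and $\nu=m+2-j$ we have $\rho_j>2\nu/(\nu+1)$ and $\delta_j/\delta_{j+1}=(\nu-1)/(\nu+1)$. Hence (11) holds. Let $G_1=2^m$. Then $w_m=1$, $\ g_m\ge G_1$ and $\sum_{j\le m}g_j=O(G_1)$.

*Stage $k$, for $2\le k\le r$.* Put

$$\lambda_k=\frac{\alpha_k}{\alpha_{k-1}},\qquad\mu_k=\frac1{\lambda_k-1},\qquad n_k=\left\lfloor\frac{\log G_{k-1}}{\log\mu_k}\right\rfloor,\qquad G_k=G_{k-1}\lambda_k^{n_k}.$$

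Here $\lambda_k>1$ and $\mu_k=\alpha_{k-1}/\beta_k>2$. For each of the next $n_k$ indices $j$ put

$$g_j=\lfloor\lambda_kg_{j-1}\rfloor+1,\qquad w_j=w_{j-1}+\delta_j,\qquad\delta_{j+1}=\lceil\mu_k\delta_j\rceil .$$

Again (11) holds. In all stages $g_jw_j$ is an integer.

The multipliers $\lambda_k,\mu_k$ are constants greater than 1, so all the roundings together change the two geometric recursions by bounded factors only. Consequently $\sum_jg_j=O(G_r)$, and in stage $k\ge2$

$$g_j\ge G_{k-1},\qquad w_j=O(\mu_2^{n_2}\cdots\mu_k^{n_k})=O(G_1\cdots G_{k-1}).\tag{12}$$

*The words.* Let $t_0=0$, $t_1=1$ and $t_{k+1}=\lceil G_k\rceil t_k$. There is a constant $C$ such that $w_j\le Ct_k$ throughout stage $k$, for every $k\ge1$.

For $j$ in stage $k$, write the integer $g_jw_j$ greedily as a sum of the numbers $t_k,\dots,t_1$. This takes at most $Cg_j$ copies of $t_k$. For $1\le i<k$ it takes fewer than $\lceil G_i\rceil$ copies of $t_i$, and $\lceil G_i\rceil\le g_j$ by (12). Fix an integer $A\ge\max(C+r,7)$, and append zeros until the word has length $Ag_j$. Its average is $w_j/A$. These words form a chain of total length $O(G_r)$.

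*The count.* The equality case of (3) is $\alpha_k\log\lambda_k+\beta_k\log\mu_k=1$. Multiplying by $n_k$ gives

$$n_k=\alpha_k\log\frac{G_k}{G_{k-1}}+\beta_kn_k\log\mu_k\ge\alpha_k\log G_k-\alpha_{k-1}\log G_{k-1}-1 .$$

As $m=\alpha_1\log G_1$, we obtain $n=m+n_2+\dots+n_r\ge\alpha_r\log G_r-r$.

The definition of $G_k$ shows that $\log G_r=c\,m+O(1)$ for a constant $c\ge1$. We can therefore choose $m$ so that the total length is at most $N-3$ and $\log G_r\ge\log N-O(1)$. Finally, $t_{r-1}/t_r$ is 0 for $r=1$ and at most $2^{-m}$ otherwise. □

**Theorem 7** *Fix $r\ge1$ and any real initial value. The largest number of runs of IDP, over all instances with $N$ observations and at most $r+1$ distinct frame costs, is*

$$\alpha_r\log N+O_r(1).$$

**Proof.** The upper bound is Theorem 4 with $U=\sqrt2$.

For the lower bound, let $\varepsilon_1$ be the initial value and $a=1+\max(\varepsilon_1,0)$. In the chain of Lemma 6 replace each $t_k$ by the cost $a+t_k/t_r$. Let $X$ consist of the resulting blocks, one extra block of three frames of cost $a+1$, and blanks.

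Since $a-\varepsilon_1\ge1$, we have $-3(a+1-\varepsilon_1)>-7(a-\varepsilon_1)$, so the first run returns the extra block. The second run has $\varepsilon=a+1\ge w_n$. From then on the extra block never has positive gain, and Lemma 5 gives at least $n$ runs. □

In this example the costs depend on $N$ and some emission probabilities vanish. Neither feature is responsible for the coefficient.

**Theorem 8** *For every $r\ge1$ there is a fixed three-state model, with a finite alphabet of observations, positive emission probabilities and a cost set of rank $r$, with the following property. If $R(N)$ is the largest number of runs of IDP on $N$ observations, with initial value 3, then*

$$\limsup_{N\to\infty}\frac{R(N)}{\log N}=\alpha_r .$$

**Proof.** Theorem 4 bounds the upper limit by $\alpha_r$ for any cost set of rank $r$. We construct a model that reaches this value.

*Choice of the costs.* Let $\Omega=(2,3)^{r+1}$. Let $O_i$ be the set of vectors $\theta=(\theta_0,\dots,\theta_r)\in\Omega$ whose coordinates admit a chain of $n+1$ blocks with total length $N_0\ge i$ and $n\ge(\alpha_r-1/i)\log N_0$. This set is open, because a chain is defined by strict inequalities.

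To see that it is dense, take a rational $\theta'\in\Omega$ whose coordinates are not all equal. In the standard simplex of $\mathbb R^{r+1}$, the level set of $\langle\theta',\cdot\rangle$ through the centre contains $r$ affinely independent rational points. Add a vertex at which this function is largest, and clear denominators. We obtain linearly independent nonnegative integer vectors $y_0,\dots,y_r$ with a common coordinate sum $\ell$, such that

$$\langle\theta',y_0\rangle=\dots=\langle\theta',y_{r-1}\rangle=a<a'=\langle\theta',y_r\rangle .$$

Take a chain from Lemma 6, and define $\theta$ by the equations $\langle\theta,y_k\rangle=a+(a'-a)t_k/t_r$. Since $t_{r-1}/t_r\to0$, the vector $\theta$ tends to $\theta'$ as $N\to\infty$. Replace every letter $t_k$ by $\ell$ coordinates of $\theta$, with multiplicities given by $y_k$. The lengths are multiplied by the constant $\ell$, and the averages undergo an increasing affine map. So we again have a chain, and $\theta\in O_i$ for large $N$.

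The vectors whose coordinates have rank below $r$ lie in countably many hyperplanes. By Baire's theorem some $\theta$ of rank $r$ belongs to every $O_i$. We fix it.

*Positive probabilities.* Choose $F>2r+5$ in $\theta_0+\mathbb Z(\theta_1-\theta_0)$. Restrict $M_3$ to the blank and the observations $(\{i\},\theta_k)$. Replace each zero emission probability by the value that makes the frame cost $F$. The rank is still $r$.

Given a chain over $\theta$, order the letters of each word as follows. If $\theta_k$ occurs $m_k$ times, give its $i$-th copy the time $i/m_k$, and sort all letters by time. A prefix ending at time $t$ then has between $tm_k-1$ and $tm_k$ copies of $\theta_k$. In word $j$ we have $\sum_km_k(\theta_k-w_j)=0$ and $|\theta_k-w_j|<1$. It follows that any $g$ consecutive letters of this word have sum at least $gw_j-2(r+1)$.

Form $X$ from the corresponding blocks, putting between two consecutive blocks as many blanks as the two have frames together. Its length is at most $3N_0$.

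Let $\varepsilon\le3$, and consider a match other than a whole block read according to its labels. It has at least one frame of cost $F$. If it meets no block, its gain is negative. If it meets several blocks, it has at least as many blanks as block frames. Each blank contributes less than $-1$ to the gain and each block frame less than $1$, so the gain is again negative. If it meets only block $j$, in $g$ frames, its gain is at most

$$g(\varepsilon-w_j)+2(r+1)-(F-3)<\max\{0,\ g_j(\varepsilon-w_j)\}.$$

Thus no such match is returned while $w_0<\varepsilon\le3$. By Lemma 5, IDP makes at least $n$ runs. Since $\theta\in O_i$ for all $i$, the upper limit is at least $\alpha_r$. □

## 5 Other Sequences of Garbage Costs

One may hope to do better with bisection, extrapolation, look-ahead or random steps. The next definition covers all of these.

**Definition 2 (Strategy)** *A strategy knows $M$ and $N$, chooses real values $\varepsilon$ adaptively and possibly at random, and receives the result of $DP(\varepsilon)$ for each. It has no other access to $X$. It solves a class of instances in $R$ runs if, on each of them, it makes at most $R$ runs and outputs $w^*$ with probability at least $1/2$.*

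We hide $w^*$ behind a sequence of random digits. Long matches protect the digits from values of $\varepsilon$ above $w^*$, and short matches protect them from values below.

Let $T,\lambda\ge1$ and $\kappa\ge2$ be integers, and let $B=8\kappa(\lambda+1)$. Fix a real $a_0$, positive reals $s_1,\dots,s_T$, and lengths $\ell_1,\dots,\ell_{2T}$, with

$$s_j\ge Bs_{j+1},\qquad\ell_{i+1}\ge(1+1/\lambda)\,\ell_i .$$

For a digit vector $z\in\{0,\dots,B-1\}^T$ put

$$a_j=a_0-\sum_{i\le j}z_is_i.\tag{13}$$

**Lemma 9** *Suppose that for every $z$ there is an instance with exactly $2T$ matches, of lengths $\ell_1,\dots,\ell_{2T}$, in which the matches of lengths $\ell_j$ and $\ell_{2T+1-j}$ have score $a_j$ for $1\le j\le T$. Suppose that $M$, $N$, and the ends and states of the matches do not depend on $z$. If a strategy solves these instances in $R$ runs, then $R\ge(1-1/\kappa)T$.*

**Proof.** We say that the matches of lengths $\ell_j$ and $\ell_{2T+1-j}$ have *level* $j$. For $i>j$ we have $a_j-s_j<a_i\le a_j$. In particular $w^*=a_T$.

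Call $\varepsilon$ *far from level $j$* if $t=|\varepsilon-a_j|\ge(\lambda+1)s_j$. Suppose this holds, and take a match of a level greater than $j$, with length $g$. If $\varepsilon>a_j$, its gain is less than

$$g(t+s_j)\le g(1+1/\lambda)\,t\le\ell_{2T+1-j}\,t .$$

If $\varepsilon<a_j$, its gain is less than

$$-g(t-s_j)\le-\frac{\lambda}{\lambda+1}\,gt\le-\ell_j\,t .$$

In both cases the last expression is the gain of a match of level $j$. So the result of $DP(\varepsilon)$ is determined by $\varepsilon$ and $z_1,\dots,z_j$.

Let $z$ be uniformly random. By averaging, we may fix the random choices of the strategy so that it succeeds with probability at least $1/2$ over $z$. We draw the digits in order, as the runs require them. For a run with value $\varepsilon$, we draw new digits until the one just drawn, say $z_j$, makes $\varepsilon$ far from level $j$, or until no digit is left. The result of the run is then determined. The undrawn digits remain independent and uniform.

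Call a drawn digit *near* if it did not make the current $\varepsilon$ far from its level. Given the past, at most $2\lambda+2$ of its $B$ possible values are near. Hence the expected number of near digits is at most $T/(4\kappa)$.

If $z_T$ has not been drawn when the strategy stops, its output is correct with conditional probability at most $1/B<1/4$. So all digits are drawn with probability at least $1/4$. In that event at least $T-R$ digits are near, since a run draws at most one digit that is not near. Therefore $(T-R)/4\le T/(4\kappa)$. □

The scales $s_j$ must now be built from the given costs. No Diophantine information is needed for this.

**Lemma 10** *Let $\mathcal C$ have rank $r\ge1$, and let $m=r\lceil B^{T/r}\rceil$. There are words $Y_j,Y_j'$ of length $m$ over $\mathcal C$, $1\le j\le T$, such that the differences $\Delta_j=\operatorname{sum}(Y_j)-\operatorname{sum}(Y_j')$ are positive and satisfy $\Delta_j\ge B\Delta_{j+1}$.*

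**Proof.** Choose $\theta_0,\dots,\theta_r\in\mathcal C$ such that the differences $\theta_k-\theta_0$, $k\ge1$, are rationally independent. Form words of length $m$ by taking each of $\theta_1,\dots,\theta_r$ between $0$ and $\lceil B^{T/r}\rceil-1$ times, and filling with $\theta_0$. Different multiplicities give different sums, so the set $S_1$ of these sums has at least $B^T$ elements.

Given $S_j$, let $\Delta_j$ be its diameter. Cut the interval spanned by $S_j$ into $B$ equal pieces, and let $S_{j+1}$ be the part of $S_j$ in a most populated piece. Then $\Delta_{j+1}\le\Delta_j/B$. For $j\le T$ we have $|S_j|\ge B^{T-j+1}\ge2$, so $\Delta_j>0$. Take for $Y_j$ and $Y_j'$ words that give the largest and the smallest element of $S_j$. □

**Theorem 11** *Let $\mathcal C\subset[1,\infty)$ be any finite set of rank $r\ge1$. Let $\kappa\ge2$ be an integer and $K=120\,\kappa(r+1)$. A strategy that solves all instances of $M_3$ over $\mathcal C$ with $N$ observations needs at least*

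$$\Big(1-\frac1\kappa\Big)\left\lfloor r\Big(\frac{\log N}{\log K}-5\Big)\right\rfloor$$

*runs, even if it knows $\mathcal C$.*

**Proof.** Let $T$ be the integer part in the statement; we may assume $T\ge1$. Take $\lambda=r$, so that $K=15B$, and use the words of Lemma 10.

Start from the word made of $B$ copies of each of $Y_1,\dots,Y_T$, and let $a_0$ be its average. Obtain $W_j$ from it by replacing $z_i$ copies of $Y_i$ with $Y_i'$, for every $i\le j$. The word $W_j$ has length $mBT$. Its average is the number $a_j$ of (13), with $s_i=\Delta_i/(mBT)$.

Let $u_1=1$ and $u_{i+1}=\lceil(1+1/r)u_i\rceil$. For each $j\le T$, make one block from $u_j$ copies of $W_j$ and one from $u_{2T+1-j}$ copies. Placed in a fixed order, these blocks satisfy the hypotheses of Lemma 9 with $\ell_i=mBT\,u_i$. It remains to check that they fit into $N$ observations.

From $u_{i+1}+r\le(1+1/r)(u_i+r)$ we get

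$$\sum_{i\le2T}u_i\le r(r+1)(1+1/r)^{2T}\le r(r+1)\,7.5^{\,T/r}.$$

Also $m\le2rB^{T/r}$ and $T\le r\,2^{T/r}$. The total length is therefore at most

$$2r^3(r+1)B\,(15B)^{T/r}\le K^{5+T/r}\le N .$$

We complete $X$ with blanks and apply Lemma 9. □

When many costs are allowed, it is better to let the matches overlap.

**Proposition 12** *Let $d\ge2$, $N\ge4$ and $T=\min\{\lfloor d/2\rfloor,\ \lfloor N/2\rfloor-1\}$. A strategy that solves all instances of $M_3$ with $N$ observations and at most $d$ distinct frame costs, without being told these costs, needs at least $T/2$ runs.*

**Proof.** Label the observations $\{1\}$, then $\{2\}$, then $\{2,3\}$ repeated $2T$ times, and complete with blanks. The matches are the prefixes of lengths $\ell_i=i+2$, $1\le i\le2T$.

Take $\kappa=2$, $\lambda=2T+2$, $s_j=B^{-j}$ and $a_0=N+2$. The hypothesis of Lemma 9 prescribes a score, and hence a total cost, for each prefix. Give the first three frames the cost $a_1$. Give each of the next $2T-1$ frames the difference between the prescribed totals of the prefix that ends there and of the previous prefix.

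This uses at most $2T\le d$ costs. Since $a_0-1<a_j\le a_0$, each cost is at least $a_0-N=2$, so the observations are admissible. Lemma 9 applies. □

Consider the class of instances with $N$ observations and at most $d$ distinct frame costs. Let $R_{\rm IDP}(d,N)$ be the largest number of runs of IDP on this class, for any fixed initial value. Let $R_{\rm best}(d,N)$ be the least number of runs in which some strategy solves the class.

**Theorem 13** *For all $d\ge2$ and $N\ge4$, both $R_{\rm IDP}(d,N)$ and $R_{\rm best}(d,N)$ are*

$$\Theta\Big(\min\Big\{N,\ \frac{d\log N}{\log d}\Big\}\Big),$$

*with absolute constants. If $d\to\infty$ and $\log N/\log d\to\infty$, both are*

$$(1+o(1))\,\frac{d\log N}{\log d}.$$

**Proof.** IDP is a strategy, so Lemma 2 and Theorem 4 give

$$R_{\rm best}\le R_{\rm IDP}\le\min\{N+3,\ \alpha_{d-1}\log(3N)+2d+2\}.\tag{14}$$

If $d\le N$, the second term of the minimum is $O(d\log N/\log d)$ by Proposition 1. If $d>N$, then $d\log N/\log d\ge N$ and the first term suffices.

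For the lower bound, suppose first that $N\ge(240d)^{12}$. Apply Theorem 11 with $\kappa=2$ to $d$ costs of rank $d-1$. It gives

$$R_{\rm best}\ge\frac{(d-1)\log N}{4\log(240d)}.$$

If $N<(240d)^{12}$, then $d\log N/\log d=O(d)$, and the bound $\Omega(\min\{d,N\})$ of Proposition 12 is enough.

In the asymptotic regime, (14) and $\alpha_{d-1}\sim d/\log d$ give the upper estimate. Theorem 11 with $\kappa=\lceil\log d\rceil$ gives the lower one, because then $\log K\sim\log d$. □

## 6 Conclusions

The estimate of about $N$ runs in [7] can be improved by at most a constant factor when the frame costs are unrestricted. With a fixed number $r+1$ of costs, the true worst case is $\alpha_r\log N$ up to a bounded term, whatever the number of states. In the worst case over $d$ costs, another rule for $\varepsilon$ can save at most a constant factor. This factor tends to 1 when $d$ and $\log N/\log d$ grow.

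The bounds of Section 5 do not apply to algorithms that inspect the observations or modify the DP run itself. For a fixed $r$, we have not determined whether some strategy has a leading coefficient smaller than $\alpha_r$.

## 7 Acknowledgments

The algorithm, its convergence and the monotonicity of the lengths are due to Silaghi and Berinde [7]. Inequality (4), and the idea of playing the change of length against the change of score, come from Radzik [4, 5]. For $r=1$, Theorem 4 is essentially his argument for integer data. The use of dimension to limit a rapidly decreasing sequence of sums goes back to a lemma of Goemans, reported in [5]. Lemma 9 divides the available range of slopes among the queries, as does the deterministic adversary of [9], and its averaging step is Yao's principle [11].
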